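\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,noline,noend,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Refine}{\textsf{Refine}}

\title{Round Complexity of Learning Latent Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many rounds of adaptivity are needed to learn an episodic latent bandit.
Each episode draws one of $M$ hidden $A$-armed Bernoulli bandits and allows $H$ pulls, and the goal is an $\epsilon$-optimal history-dependent policy.
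All policies of a round are fixed before any of its data are seen.
Let $Q$ be an upper bound on $M$, $A$, $H$ and $1/\epsilon$.
We give an $R$-round algorithm that uses $Q^{O(H^{1/R})}$ episodes, with no separation or identifiability assumption.
For short episodes we prove a $Q^{\Omega(H^{1/R}/R)}$ lower bound, which determines the order of the exponent for every fixed $R$.
For episodes of any length, we show that $O(\log\log Q)$ rounds suffice to learn from $\poly(Q)$ episodes, and that $\Omega(\log\log Q/\log\log\log Q)$ rounds are necessary.
For a budget of $Q^c$ episodes with $c\ge\log\log Q$, our bounds on the number of rounds match up to a constant factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the role of adaptivity in learning from a population of short bandit tasks.
Consider a website whose visitors belong to a limited number of hidden types.
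A visit may be too short to reveal the type, so a good recommendation policy has to be learned from many visits together.
The \emph{episodic latent bandit} of \citet{kwon2022} formalizes this problem.
Each episode draws one of $M$ unknown bandits with $A$ arms, and the learner makes $H$ pulls without being told which bandit was drawn.

In such applications the policy can rarely be revised after every episode.
Experiments are fixed in advance, run on a large batch, and only then analyzed.
We call one such cycle a \emph{round}.
For an ordinary bandit this restriction costs little, since one round of uniform sampling finds a near-optimal arm from polynomially many pulls.

Much less is known for latent bandits.
The best general bound that we know in the literature is $\poly(A)+\poly(M,H)^{\min\{M,H\}}$ episodes at fixed accuracy \citep{kwon2022}.
It is achieved in two rounds: the first estimates a subspace, and the second measures high-order moments inside it.
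This bound does not tell us whether the growing exponent comes from the problem or from the two-round design, which raises the following question:
\begin{center}
\textbf{How many rounds does it take to learn a latent bandit\\ from \emph{polynomially} many episodes?}
\end{center}

Let $Q$ be an upper bound on $M$, $A$, $H$ and the inverse accuracy $1/\epsilon$.
We show that the answer is $(\log\log Q)^{1-o(1)}$.
Thus very few rounds suffice, but no scheme with a fixed number of exploration stages has polynomial sample complexity.

\paragraph{Our Contributions}
We bound the trade-off between rounds and episodes from both sides.
\begin{itemize}
\item For every $R$, we give an $R$-round algorithm that uses $Q^{O(H^{1/R})}$ episodes. With two rounds the exponent is already $O(\sqrt H)$.
\item We prove that $Q^{\Omega(H^{1/R}/R)}$ episodes are necessary when $H>3^R$ and $\log Q\gtrsim RH\log H$. For fixed $R$ the optimal exponent in this regime is therefore $\Theta(H^{1/R})$, and each extra round changes its order.
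\item For arbitrary $H$ and every $c\ge3$, we give an algorithm with $Q^{O(c)}$ episodes and $O(1+\log\log Q/\log c)$ rounds. It rests on a structural theorem: low rank of the experiments that touch few arms implies low rank of all adaptive experiments of nearly the same length.
\item We show that a budget of $Q^c$ episodes forces $\Omega(\log\log Q/(\log c+\log\log\log Q))$ rounds. This matches the upper bound for $c\ge\log\log Q$. For constant $c$, a factor of $\log\log\log Q$ remains.
\end{itemize}
Our results are statistical. We make no claim about running time, and the absolute constants in our exponents are large.

\paragraph{Organization}
Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:pre} defines the problem.
Section~\ref{sec:short} gives the basic algorithm and the lower bound for short episodes.
Section~\ref{sec:long} treats episodes of any length.
Section~\ref{sec:conclusion} lists open questions, and the appendices contain the proofs.

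\section{Related Work}
\label{sec:rel}

Latent bandits were studied by \citet{maillard2014} without a limit on the length of a task.
The closest work to ours is \citet{kwon2022}, which introduced the episodic problem and proved the bound quoted above, for any reward alphabet of constant size.
That paper also obtained a polynomial bound for separated contexts and long enough episodes.
For latent MDPs, exponential dependence on $M$ is unavoidable \citep{kwon2021}, and upper bounds are known for few contexts \citep{kwon2023,kwon2024} or under separation \citep{chen2024}.
We are not aware of an earlier lower bound on the number of rounds for latent bandits.

Limited adaptivity is well understood for ordinary bandits.
Minimax regret over $T$ pulls takes about $\log\log T$ batches \citep{perchet2016,gao2019}, and optimal best-arm identification takes about $\log^*A$ rounds \citep{agarwal2017}.
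In those problems additional rounds save at most polynomial factors.
In ours they decide whether the sample complexity is polynomial.
Our lower bound combines the hidden layers used in lower bounds for parallel search and submodular maximization \citep{karp1988,balkanski2018} with limited independence \citep{joffe1974}.

Our upper bounds use several known ideas.
Estimating a shared subspace from second moments of rewards, exploring inside it and then committing is a technique of \citet{yang2021} and \citet{kwon2022}.
\citet{diakonikolas2020} locate mixture components in the near-zero set of the kernel of a moment matrix, and \citet{liu2022} build low-rank projections of moment tensors one order at a time.
We use barycentric spanners \citep{awerbuch2008}, and our second-order expansion has the form of a doubly robust estimator \citep{jiang2016,kallus2020}.
For long episodes we prove a metric version of the partial identification argument of \citet{wigderson2016}.
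We also need a coefficient bound of the kind known for the Fourier growth of decision trees \citep{tal2020}, which we prove with martingales in the manner of \citet{girish2021}.

\section{Preliminaries}
\label{sec:pre}

\textbf{Notation.}
Let $[n]=\{1,\dots,n\}$.
An unsubscripted $\|\cdot\|$ is the Euclidean or spectral norm.
For a function $f$ and a set $X$, let $\|f\|_X=\sup_{\mu\in X}|f(\mu)|$, with value zero if $X$ is empty.
Asymptotic notation hides absolute constants, except where we say that $R$ is fixed.

\medskip\noindent
\textbf{Problem Setup.}
A \emph{context} is a vector $\mu\in[0,1]^A$.
Each episode draws a hidden context independently from an unknown distribution $\rho$ and then allows $H\ge2$ pulls.
Given $\mu$, each pull of arm $a$ returns an independent $\mathrm{Bernoulli}(\mu_a)$ reward.
A \emph{policy} chooses each arm from the history of the current episode, possibly at random.
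Its value $V(\pi)$ is its expected total reward in an episode.
It is \emph{$\epsilon$-optimal} if $V(\pi)\ge\max_{\pi'}V(\pi')-\epsilon$.

In each \emph{round}, the algorithm submits a list of policies, runs each of them for one episode, and then sees all the trajectories.
The list and its length may depend on earlier rounds.
After the last round the algorithm outputs a policy.
Policies may be fully adaptive within an episode; only adaptivity across episodes is limited.

\medskip\noindent
\textbf{Assumptions.}
We make one structural assumption.

\begin{assum}[Few Contexts]
\label{assum:M}
The distribution $\rho$ has at most $M$ atoms, and $M$ is known.
\end{assum}

Atoms may be arbitrarily close, linearly dependent, or of arbitrarily small weight.
Throughout, $Q$ is an integer with $Q\ge\max\{M,A,H,1/\epsilon\}$, and $\delta\in(0,1/2]$ is the failure probability.
In the upper bounds we take $Q\ge Q_0$ for a large absolute constant $Q_0\ge8$.
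Since $Q\ge2$ in any case, this only affects constants in exponents.

\medskip\noindent
\textbf{Tests.}
Consider a possibly randomized procedure that makes $t$ adaptive pulls and outputs a number in $[-1,1]$.
Its expected output, viewed as a function of $\mu$, is called a \emph{test}.
We write $\cT_t$ for the set of these functions.
More generally, $\cT^m_t$ is the set of tests with $t$ \emph{steps}, where a step pulls one arm $m$ times and observes the number of successes.
Thus $\cT_t=\cT^1_t$.

The set $\cT^m_t$ is a polytope, the convex hull of the tests of deterministic procedures.
It contains $\cT^m_s$ for $s\le t$, and $\cT^m_0$ consists of the constants in $[-1,1]$.
If $f\in\cT^m_s$ and $f'\in\cT^m_t$, then $ff'\in\cT^m_{s+t}$: run the two procedures in turn and multiply their outputs.
When $mt\le H$, running $f\in\cT^m_t$ in one episode gives an unbiased estimate of $\E_\rho f$.

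\begin{defn}[Flatness]
A family of tests is \emph{$(D,\gamma)$-flat} on $X\subseteq[0,1]^A$ if there is a linear space $\cV$ of bounded functions on $X$, of dimension at most $D$, such that every test in the family is within $\gamma$ of a member of $\cV$ in $\|\cdot\|_X$.
\end{defn}

Every family is $(M,0)$-flat on the support of $\rho$, but the support may not be identifiable.
We will construct a \emph{known} set that contains all atoms of non-negligible weight and on which the tests are flat.

\section{Main Results for Short Episodes}
\label{sec:short}

The basic algorithm maintains a set $X$ and a length $t$ such that $\cT_t$ is flat on $X$.
Each round shrinks $X$ and multiplies $t$ by a factor $c$.
The following lemma specifies what to measure.

\begin{lem}[Dictionary]
\label{lem:dict}
Let $c\ge3$ be an integer, $0<\gamma\le Q^{-24c}$, $1\le n\le ct$ and $nm\le H$.
Suppose $\cT^m_t$ is $(Q^3,\gamma)$-flat on $X$.
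Then there is a vector $\phi=(\phi_1,\dots,\phi_B)$ of tests in $\cT^m_n$, with $B\le1/(2\gamma)$, such that every $f\in\cT^m_n$ has a coefficient vector $\alpha_f$ satisfying
\[
\|\alpha_f\|_1\le\frac1{2\gamma},\qquad \|f-\alpha_f^\top\phi\|_X\le\frac\gamma2 .
\]
\end{lem}

We call $\phi$ a \emph{$\gamma$-dictionary} for $\cT^m_n$ on $X$.
Both $\phi$ and the coefficients are chosen from $X$ alone, without new data.

Algorithm~\ref{alg:refine} spends one round estimating the second moments of a dictionary.
Their matrix has rank at most $M$, so we may discard the contexts that are far from its top eigenspace.
Algorithm~\ref{alg:short} repeats this step until a dictionary for whole episodes is available, and then evaluates all policies at once.
In the pseudo-code, $f_\pi\in\cT_H$ is the test that runs $\pi$ and outputs its average reward, and
\[
N_\gamma=\left\lceil2\gamma^{-14}\ln\frac{2Q}{\gamma^2\delta}\right\rceil .
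\]

\begin{algorithm}[t]
\caption{$\Refine(X,m,n,\gamma)$: One Round of Second Moments}
\label{alg:refine}
Let $\phi$ be a $\gamma$-dictionary for $\cT^m_n$ on $X$\;
For all $i\le j$, run $\phi_i\phi_j$ in $N_\gamma$ episodes and let $\widehat G_{ij}=\widehat G_{ji}$ be the mean output\;
Let $P$ be the orthogonal projector onto the top $\min\{M,B\}$ eigenvectors of $\widehat G$\;
\Return $\{\mu\in X:\|(I-P)\phi(\mu)\|\le\gamma^2\}$\;
\end{algorithm}

\begin{algorithm}[t]
\caption{Refine-Then-Commit}
\label{alg:short}
\KwIn{integer $c\ge3$; starting pair $(X,t)$, by default $([0,1]^A,1)$}
$\gamma\gets Q^{-24c}$\;
\While{$ct<H$}{
  $t\gets\min\{ct,\lfloor H/2\rfloor\}$\;
  $X\gets\Refine(X,1,t,\gamma)$\;
}
Let $\phi$ be a $\gamma$-dictionary for $\cT_H$ on $X$\;
Run each $\phi_i$ in $N_\gamma$ episodes and let $\widehat\phi_i$ be the mean output\;
\Return a deterministic policy $\pi$ that maximizes $\alpha_{f_\pi}^\top\widehat\phi$\;
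\end{algorithm}

\begin{thm}[Guarantee of Algorithm~\ref{alg:short}]
\label{thm:ub}
Let $R\ge1$ and $c=\max\{3,\lceil H^{1/R}\rceil\}$.
Under Assumption~\ref{assum:M}, Algorithm~\ref{alg:short} uses at most $R$ rounds and
\[
Q^{O(H^{1/R})}\log(1/\delta)
\]
episodes, and returns an $\epsilon$-optimal policy with probability at least $1-\delta$.
\end{thm}

For $R=1$ the exponent is that of exhaustive enumeration.
For $R=2$ it is $O(\sqrt H)$, compared with $O(\min\{M,H\})$ in \citet{kwon2022}, although their bound keeps $A$ out of the base of the exponential.
For $R\ge\log_2H$ the bound is polynomial in all parameters.

The main difficulty is the accumulation of error.
Passing from $t$ to $ct$ pulls in the direct way multiplies the error by $Q^{O(c)}$.
Over $R$ rounds this would cost $Q^{O(cR)}$, which is not polynomial for any choice of $c$.
Lemma~\ref{lem:dict} avoids the loss with an approximation whose error is \emph{quadratic} in the previous error, so one accuracy level serves all rounds.
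Measuring errors uniformly on $X$ also handles atoms of tiny weight: such an atom may occupy one of the $M$ dimensions, but it adds no error during refinement.
The proof is in Appendix~\ref{app:ub}.

Our next result shows that the exponent has the right order.

\begin{thm}[Lower Bound for Short Episodes]
\label{thm:lb}
Suppose $R\ge1$, $c=\lfloor(H-1)^{1/R}\rfloor\ge3$ and $\log_2Q\ge(R+1)H(\log_2H+3)$.
There are $M,A\le Q$ and $\epsilon\ge1/Q$ with the following property.
If an $R$-round algorithm uses at most $K$ episodes and returns an $\epsilon$-optimal policy with probability at least $2/3$ for every $\rho$ satisfying Assumption~\ref{assum:M}, then
\[
K\ge\tfrac12\,Q^{(c-2)/(2R+2)} .
\]
\end{thm}

The hard instance hides a chain of sets of arms $U_0\supset U_1\supset\dots\supset U_{R+1}$, and a near-optimal policy must identify the last set.
The rewards on $U_i$ are $c^i$-wise independent.
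This takes few contexts because $\log|U_i|$ falls by a factor $c$ at each level.
In round $i$ the learner may discover $U_i$, but it is unlikely to pull more than $c^i$ arms of $U_i$ in any one episode.
It therefore learns nothing about $U_{i+1}$ in that round.
Appendix~\ref{app:lb} gives the details.

\section{Extension to Long Episodes}
\label{sec:long}

Theorem~\ref{thm:ub} needs order $\log H$ rounds to reach a polynomial bound, which may be order $\log Q$.
We now reduce this number exponentially.
The tool is a structural result that lets us skip almost all intermediate lengths.

\begin{thm}[From Few Arms to All Tests]
\label{thm:jump}
Let $0<\gamma\le Q^{-24}$, $L=\lceil\log_2(1/\gamma)\rceil$ and $m\le Q$.
If $\cT^m_L$ is $(M,\gamma^2)$-flat on $X$, then $\cT_t$ is $(Q^3,\gamma)$-flat on $X$ for every $1\le t\le m/L^{12}$.
\end{thm}

A test in the hypothesis touches at most $L$ arms in a run, whereas a test in the conclusion may move adaptively among $t$ different arms.
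We prove the theorem in Appendix~\ref{app:jump}.
Flatness first forces $X$ to lie in a few small boxes.
On each box, an adaptive test is then close to a low-degree polynomial whose coefficients have a small sum, and each monomial can be measured on few arms.

Algorithm~\ref{alg:long} uses this result in three stages.

\medskip\noindent
\textbf{Stage 1: Flattening Tests on Few Arms.}
We group the pulls into steps of $m\approx H/(2L)$ repetitions.
An episode now has about $2L$ steps, so $\lceil\log_cL\rceil$ rounds make $\cT^m_L$ flat.

\medskip\noindent
\textbf{Stage 2: Passing to All Tests.}
Theorem~\ref{thm:jump} shows that $\cT_t$ is flat for some $t\ge H/L^{14}$.
This stage collects no data.

\medskip\noindent
\textbf{Stage 3: Reaching the Full Length.}
We start Algorithm~\ref{alg:short} from this value of $t$.
It has to gain a factor of at most $L^{14}$.

\begin{algorithm}[t]
\caption{Refine-Jump-Refine}
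\label{alg:long}
\KwIn{integer $c\ge3$}
$\gamma\gets Q^{-24c}$, \ $L\gets\lceil\log_2(1/\gamma)\rceil$\;
\lIf{$H<L^{14}$}{\Return the output of Algorithm~\ref{alg:short} with its default start}
$m\gets\lfloor H/(2L)\rfloor$, \ $X\gets[0,1]^A$, \ $n\gets1$\;
\While{$n<L$}{
  $n\gets\min\{cn,L\}$\;
  $X\gets\Refine(X,m,n,\gamma^2)$\;
}
$t\gets\lfloor m/L^{12}\rfloor$\;
\Return the output of Algorithm~\ref{alg:short} started from $(X,t)$\;
\end{algorithm}

\begin{thm}[Guarantee of Algorithm~\ref{alg:long}]
\label{thm:long}
Under Assumption~\ref{assum:M}, for every integer $c\ge3$, Algorithm~\ref{alg:long} uses $Q^{O(c)}\log(1/\delta)$ episodes and at most
\[
17+15\log_c(25\log_2Q)=O\!\left(1+\frac{\log\log Q}{\log c}\right)
\]
rounds, and returns an $\epsilon$-optimal policy with probability at least $1-\delta$.
\end{thm}

Taking $c=3$ gives polynomially many episodes in $O(\log\log Q)$ rounds.
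Taking $c=\lceil\log_2Q\rceil$ gives quasi-polynomially many episodes in a constant number of rounds.
The following consequence of Theorem~\ref{thm:lb} shows that the whole trade-off is nearly optimal.

\begin{thm}[Lower Bound on the Number of Rounds]
\label{thm:rounds}
Let $c\ge3$ be an integer and $Q\ge16$.
Suppose that for all $M,A,H,1/\epsilon\le Q$, some $R$-round algorithm with at most $Q^c$ episodes returns an $\epsilon$-optimal policy with probability at least $2/3$ under Assumption~\ref{assum:M}, where $R\ge1$. Then
\[
R\ge\frac{\log_2\log_2Q}{6\log_2(6c\log_2\log_2Q)} .
\]
\end{thm}

For large $Q$ and $c\ge\log\log Q$, we may apply Theorem~\ref{thm:long} with $c$ reduced by a constant factor.
The two theorems then show that the worst-case number of rounds for a budget of $Q^c$ episodes is $\Theta(1+\log\log Q/\log c)$.

\section{Conclusion}
\label{sec:conclusion}

We showed that learning a latent bandit from polynomially many episodes takes $(\log\log Q)^{1-o(1)}$ rounds of adaptivity.
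For short episodes and any fixed number $R$ of rounds, the optimal exponent is $\Theta(H^{1/R})$.
Three questions remain.

\paragraph{The Last Factor}
For polynomial budgets our bounds differ by a factor of $\log\log\log Q$.
In the lower bound this factor arises because the layers use independent randomness, so their numbers of contexts multiply.
We do not know which bound is tight.

\paragraph{Computation}
Our dictionaries are chosen by optimizing over all tests.
It is open whether they can be found efficiently with the help of a planning oracle.

\paragraph{Richer Observations}
The proof of Theorem~\ref{thm:jump} uses the fact that any arm can be pulled repeatedly.
A version for contextual bandits or MDPs would have to cope with states that the learner cannot revisit at will.

\appendix

\section{Proof of Theorem~\ref{thm:ub}}
\label{app:ub}

We first fix notation for a deterministic procedure with $n$ steps and test $f\in\cT^m_n$.
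Let $q_{a,y}(\mu)=\binom my\mu_a^y(1-\mu_a)^{m-y}$ be the probability of outcome $y$ in a step on arm $a$, so $q_{a,y}\in\cT^m_1$.
For a sequence $\tau$ of $s$ outcomes, let $p_\tau(\mu)$ be the probability of observing $\tau$, let $f_\tau(\mu)$ be the expected output when the procedure continues from $\tau$, and, if $s<n$, let $a_\tau$ be the next arm.
Then $p_\tau\in\cT^m_s$, $f_\tau\in\cT^m_{n-s}$, and
\begin{equation}
\label{eq:tree}
p_{\tau y}=p_\tau\,q_{a_\tau,y},\qquad
f_\tau=\sum_{y=0}^mq_{a_\tau,y}\,f_{\tau y},\qquad
f=\sum_{|\tau|=s}p_\tau f_\tau .
\end{equation}
The approximations in Lemmas~\ref{lem:first} and~\ref{lem:second} are preserved by convex combinations, so there it is enough to treat deterministic procedures.

\begin{lem}
\label{lem:spanner}
Suppose $\cT^m_s$ is $(D,\gamma)$-flat on $X$.
There are $b_1,\dots,b_d\in\cT^m_s$ with $d\le D$ and a linear map $\Pi f=\sum_i\lambda_i(f)b_i$ on the span of $\cT^m_s$ such that
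\[
|\lambda_i(f)|\le1,\qquad\|f-\Pi f\|_X\le(D+1)^2\gamma\qquad\text{for all }f\in\cT^m_s .
\]
\end{lem}

\begin{proof}
Let $\cV$ witness flatness.
By Auerbach's lemma, a subspace of dimension at most $D$ in a normed space is the range of a linear projection of norm at most $D$.
Let $P$ be such a projection from the bounded functions on $X$ onto $\cV$.
Since $I-P$ vanishes on $\cV$, we have $\|f-Pf\|_X\le(D+1)\gamma$ for $f\in\cT^m_s$.

Choose $b_1,\dots,b_d\in\cT^m_s$ so that $Pb_1,\dots,Pb_d$ is a basis of the span of $P\cT^m_s$ with the largest absolute determinant.
Define $\lambda_i$ by $Pf=\sum_i\lambda_i(f)Pb_i$.
Cramer's rule gives $|\lambda_i(f)|\le1$ on $\cT^m_s$.
The error bound follows from
\[
f-\Pi f=(f-Pf)-\sum_i\lambda_i(f)(b_i-Pb_i).\qedhere
\]
\end{proof}

\begin{lem}
\label{lem:first}
Let $D\ge1$. If $\cT^m_t$ is $(D,\gamma)$-flat on $X$, then $\cT^m_{ct}$ is $(D^c,4cD^{c+1}\gamma)$-flat on $X$.
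\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:spanner} to $\cT^m_t$ and put $\gamma'=4D^2\gamma$.
Let $\cV_j$ be the span of the $j$-fold products of the $b_i$, with $\cV_0$ the constants.
Let $e_j$ be the largest distance on $X$ from a test in $\cT^m_{jt}$ to $\cV_j$, so $e_0=0$.
For $f\in\cT^m_{jt}$, use \eqref{eq:tree} with $s=(j-1)t$ and replace each $f_\tau$ by $\Pi f_\tau$.
The $p_\tau$ are nonnegative and sum to one, so
\[
\Big\|f-\sum_ib_ig_i\Big\|_X\le\gamma',\qquad\text{where }g_i=\sum_{|\tau|=s}\lambda_i(f_\tau)\,p_\tau\in\cT^m_{(j-1)t}.
\]
As $|b_i|\le1$, this gives $e_j\le\gamma'+De_{j-1}$.
Hence $e_c\le cD^{c-1}\gamma'$, and $\dim\cV_c\le D^c$.
\end{proof}

The \emph{mass} of a linear combination is the sum of the absolute values of its coefficients.

\begin{lem}
\label{lem:second}
Let $D,n\ge1$ and suppose $\cT^m_n$ is $(D,\gamma)$-flat on $X$.
There is a set of at most $3nmAD^2$ tests in $\cT^m_n$ such that, on $X$, every $f\in\cT^m_n$ is within $32nD^4\gamma^2$ of a combination of them with mass at most $4nmD^2$.
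\end{lem}

\begin{proof}
For $1\le s\le n$, apply Lemma~\ref{lem:spanner} to $\cT^m_s\subseteq\cT^m_n$.
This gives a set $\cB_s$ of tests and a map $\Pi_s$ with error at most $\gamma'=4D^2\gamma$.
Let $\cB_0=\{1\}$ and let $\Pi_0$ be the identity.
Our set consists of the products
\[
b\,b'\quad(b\in\cB_s,\ b'\in\cB_{n-s})\qquad\text{and}\qquad b\,q_{a,y}\,b'\quad(b\in\cB_s,\ b'\in\cB_{n-s-1}),
\]
over $0\le s<n$, $a\in[A]$ and $0\le y\le m$.
They lie in $\cT^m_n$, and there are at most $nD^2(1+A(m+1))\le3nmAD^2$ of them.

Fix $f$. For $|\tau|=s$, put $\tilde p_\tau=\Pi_sp_\tau$ and $\tilde f_\tau=\Pi_{n-s}f_\tau$. For $s<n$, put
\[
\Delta_\tau=\sum_yq_{a_\tau,y}\,\tilde f_{\tau y}-\tilde f_\tau .
\]
The second identity in \eqref{eq:tree} gives $\|\Delta_\tau\|_X\le2\gamma'$.
Let $F_s=\sum_{|\tau|=s}p_\tau\tilde f_\tau$.
Then $F_0=\tilde f_\emptyset$, $F_n=f$ and $F_{s+1}-F_s=\sum_{|\tau|=s}p_\tau\Delta_\tau$.
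Therefore
\begin{equation}
\label{eq:dr}
f=\underbrace{\tilde f_\emptyset+\sum_{s<n}\sum_{|\tau|=s}\tilde p_\tau\Delta_\tau}_{\hat f}
\;+\;\sum_{s<n}\sum_{|\tau|=s}(p_\tau-\tilde p_\tau)\Delta_\tau .
\end{equation}

For any signs $\sigma_\tau$, the function $\sum_{|\tau|=s}\sigma_\tau p_\tau$ lies in $\cT^m_s$.
Since $\Pi_s$ and its coefficient functionals $\lambda_i$ are linear, suitable choices of signs give
\[
\sum_{|\tau|=s}|p_\tau(\mu)-\tilde p_\tau(\mu)|\le\gamma'\ \text{ for each }\mu\in X,
\qquad
\sum_{|\tau|=s}|\lambda_i(p_\tau)|\le1\ \text{ for each }i .
\]
The first bound and \eqref{eq:dr} yield $\|f-\hat f\|_X\le2n\gamma'^2=32nD^4\gamma^2$.
By the second, the functions $\tilde p_\tau$ with $|\tau|=s$ have total mass at most $D$ over $\cB_s$.
Each $\Delta_\tau$ has mass at most $(m+2)D$ over the tests $q_{a,y}b'$ and $b'$.
So $\hat f$ is a combination of our products with mass at most $D+n(m+2)D^2\le4nmD^2$.
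\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dict}]
We have $4cQ^{3c+3}\le Q^{5c}$, because $c\ge3$ and $Q\ge8$.
By Lemma~\ref{lem:first}, $\cT^m_n\subseteq\cT^m_{ct}$ is $(Q^{3c},Q^{5c}\gamma)$-flat on $X$.
Apply Lemma~\ref{lem:second} and use $nm\le Q$ and $A\le Q$.
The number of tests and the mass are both at most $Q^{7c}\le1/(2\gamma)$.
The error is at most
\[
32Q\cdot Q^{12c}\cdot Q^{10c}\gamma^2\le Q^{23c}\gamma^2\le\gamma/2 .\qedhere
\]
\end{proof}

Call a round with parameter $\gamma$ \emph{accurate} if all its empirical means are within $\gamma^7$ of their expectations.
A round computes at most $\gamma^{-2}$ means.
By Hoeffding's inequality, conditionally on the past, it fails to be accurate with probability at most
\begin{equation}
\label{eq:accurate}
2\gamma^{-2}\exp(-N_\gamma\gamma^{14}/2)\le\delta/Q .
\end{equation}

\begin{lem}
\label{lem:refine}
Assume the hypotheses of Lemma~\ref{lem:dict} and $2nm\le H$.
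Let $X'=\Refine(X,m,n,\gamma)$.
Then $\cT^m_n$ is $(M,\gamma)$-flat on $X'$.
If the round is accurate, $X'$ contains every atom of $\rho$ in $X$ whose weight is at least $\gamma^2$.
\end{lem}

\begin{proof}
The products $\phi_i\phi_j$ fit in an episode because $2nm\le H$.
For $f\in\cT^m_n$,
\[
\|f-\alpha_f^\top P\phi\|_{X'}\le\gamma/2+\|\alpha_f\|\,\gamma^2\le\gamma .
\]
The functions $\alpha^\top P\phi$ form a space of dimension at most $M$, which proves flatness.

The matrix $G=\E_\rho[\phi\phi^\top]$ has rank at most $M$.
In an accurate round, $\|\widehat G-G\|\le B\gamma^7\le\gamma^6/2$.
By Weyl's inequality, all eigenvalues of $\widehat G$ after the top $M$ are at most $\gamma^6/2$.
Hence $x^\top Gx\le\gamma^6$ for every unit vector $x$ in the range of $I-P$.
An atom $\mu$ of weight at least $\gamma^2$ satisfies $\gamma^2(x^\top\phi(\mu))^2\le x^\top Gx$.
It follows that $\|(I-P)\phi(\mu)\|\le\gamma^2$.
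\end{proof}

\begin{lem}
\label{lem:run}
Let $\gamma=Q^{-24c}$. Start Algorithm~\ref{alg:short} from $(X,t_0)$, where $1\le t_0\le H/2$ and $\cT_{t_0}$ is $(Q^3,\gamma)$-flat on $X$.
Then it uses at most $\min\{\lceil\log_c(H/t_0)\rceil,H/2\}$ rounds.
If $X$ contains all atoms of weight at least $\gamma^2$ and all rounds are accurate, its output is $\epsilon$-optimal.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:refine}, $\cT_t$ is $(Q^3,\gamma)$-flat on $X$ whenever the loop condition is checked.
So all the required dictionaries exist, whatever the data.

The loop stops once $t=\lfloor H/2\rfloor$, because $3\lfloor H/2\rfloor\ge H$.
Each iteration increases $t$, so there are at most $H/2$ rounds, including the final one.
If the loop runs $j$ times, then $c^jt_0<H$, and so $j+1\le\lceil\log_c(H/t_0)\rceil$.

Under the remaining hypotheses, Lemma~\ref{lem:refine} shows that the final set $X$ satisfies $\rho(X)\ge1-M\gamma^2$.
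Outside $X$ we have $|f-\alpha_f^\top\phi|\le1+\|\alpha_f\|_1\le1/\gamma$.
Thus every $f\in\cT_H$ satisfies
\[
|\E_\rho f-\alpha_f^\top\widehat\phi|\le\frac\gamma2+M\gamma^2\cdot\frac1\gamma+\frac{\gamma^7}{2\gamma}\le2Q\gamma .
\]
We have $V(\pi)=H\,\E_\rho f_\pi$, and some deterministic policy is optimal.
The output is therefore suboptimal by at most $4HQ\gamma\le1/Q\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
For $m\le H$, the family $\cT^m_1$ lies in the span of the $A(m+1)\le Q^3$ functions $q_{a,y}$.
In particular, Lemma~\ref{lem:run} applies to the default start.
The number of rounds is at most $\lceil\log_cH\rceil\le R$, and also at most $Q$.
By \eqref{eq:accurate}, all rounds are accurate with probability at least $1-\delta$.
The number of episodes is at most $Q\gamma^{-2}N_\gamma=Q^{O(c)}\log(1/\delta)$, and $c\le3H^{1/R}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lb}}
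\label{app:lb}

Let
\[
k=\left\lfloor\frac{\log_2Q}{(R+1)c^R}\right\rfloor,\qquad\ell=kc^R .
\]
Since $3\le c^R\le H-1$, the hypothesis on $Q$ gives $k\ge\log_2H+2$ and $\ell\ge\log_2Q/(R+1)-H$. Hence
\begin{equation}
\label{eq:params}
2^k\ge4H,\qquad\ell\ge2H,\qquad\frac{\log_2Q}{2(R+1)}\le\ell\le\frac{\log_2Q}{R+1}.
\end{equation}
Put $A_i=2^{\ell/c^i}$ for $0\le i\le R$, and $A_{R+1}=H$.
Let $A=A_0$, $U_0=[A]$ and $\epsilon=2^{-H-1}$.
For $i=1,\dots,R+1$, draw $U_i$ uniformly among the subsets of $U_{i-1}$ of size $A_i$.
We call $U_{R+1}$ the \emph{core}.

Given this chain, let $\rho$ be the law of the following context $\mu\in\{0,1\}^A$, whose layers are generated independently.
\begin{itemize}
\item On $U_0\setminus U_1$, all entries are zero.
\item For $1\le i\le R$, identify $U_i$ with the field of order $A_i$ by a fixed rule that depends only on $U_i$. Draw a uniform polynomial $F_i$ of degree less than $c^i$ over this field. For $a\in U_i\setminus U_{i+1}$, let $\mu_a$ be the first coordinate of $F_i(a)$ in a fixed basis over $\mathbb F_2$.
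\item On the core, $\mu$ is uniform among the strings of odd parity.
\end{itemize}
Each $F_i$ takes $c^i\log_2A_i=\ell$ random bits, so $\rho$ has at most $M=2^{R\ell+H-1}$ atoms.
By \eqref{eq:params}, all of $M$, $A$, $H$ and $1/\epsilon$ are at most $Q$.

By polynomial interpolation, any at most $c^i$ entries in $U_i\setminus U_{i+1}$ are independent and uniform.
The same holds for any at most $H-1\ge c^R$ entries of the core.

A deterministic policy \emph{finds the core} if the $H$ arms that it pulls along the all-zero reward sequence are exactly the arms of the core.

\begin{lem}
\label{lem:gap}
A deterministic policy that does not find the core is suboptimal by at least $2^{-H}$.
\end{lem}

\begin{proof}
Let $S$ be a set of arms that does not contain the whole core.
Then $\mu$ restricted to $S$ is uniform on a linear subspace of $\mathbb F_2^S$, so it vanishes with probability at least $2^{-|S|}$.
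Consequently, for a policy that does not find the core, the first $t$ rewards are all zero with probability at least $2^{-t}$, for every $t\le H$.
Its expected number of zero rewards is at least $\sum_{t=1}^H2^{-t}$.

Now consider the policy that tries the core arms in turn until it sees a one and then repeats that arm.
The core has odd parity, so this policy has $\sum_{t=1}^{H-1}2^{-t}$ zero rewards in expectation.
\end{proof}

For $1\le i\le R$, let $\rho_i$ be obtained from $\rho$ by replacing the entries on $U_i$ with independent uniform bits.
These bits stay fixed within an episode.
The distribution $\rho_i$ depends only on $U_0,\dots,U_i$.
View a deterministic policy as a binary tree of depth $H$.
Call it \emph{$i$-lucky} if some root-to-leaf path pulls more than $c^i$ distinct arms of $U_i$.

\begin{lem}
\label{lem:lucky}
A policy that is not $i$-lucky has the same trajectory law under $\rho$ and $\rho_i$.
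Given $U_0,\dots,U_{i-1}$, a fixed policy is $i$-lucky with probability at most $2^{-(c-2)\ell}$.
\end{lem}

\begin{proof}
The probability of a leaf depends only on the joint law of the entries pulled on its path.
Under both distributions, any at most $c^i$ entries of $U_i$ are uniform, independent, and independent of the entries outside $U_i$.
The entries outside $U_i$ also have the same law under both.
This proves the first claim.

A fixed set of $c^i$ arms lies in $U_i$ with probability at most $(A_i/A_{i-1})^{c^i}=2^{-(c-1)\ell}$.
There are $2^H$ paths, and each contains at most $2^H$ sets of arms.
The second claim follows from a union bound and $4^H\le2^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The algorithm can draw the random bits of its exploration policies in advance, so we assume that it submits deterministic policies.
We also make it respect the limits of $K$ episodes and $R$ rounds on every transcript.

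Draw the chain at random and consider two games.
In the \emph{real} game, all contexts come from $\rho$.
In the \emph{ideal} game, the contexts of round $i$ come from $\rho_i$.
In both, the algorithm succeeds if its output is $\epsilon$-optimal for $\rho$.
By Lemma~\ref{lem:lucky}, we can couple the games so that they agree until, for some $i$, an $i$-lucky policy is submitted in round $i$.

In the ideal game, condition on $U_0,\dots,U_{i-1}$ and on everything the algorithm has seen and chosen up to the submission of its list for round $i$.
The set $U_i$ is still uniform in $U_{i-1}$.
Summing the bound of Lemma~\ref{lem:lucky} over all submitted policies shows that the games differ with probability at most $K2^{-(c-2)\ell}$.

In the ideal game, the core is uniform in $U_R$ given $U_R$ and the output.
Write the output as a mixture of deterministic policies, and let $\theta$ be the total weight of those that find the core.
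Then $\E\theta\le\binom{A_R}{H}^{-1}\le4^{-H}$, since $A_R=2^k\ge4H$.
By Lemma~\ref{lem:gap}, success requires $\theta\ge1/2$.
By Markov's inequality and $H\ge4$, this has probability at most $2\cdot4^{-H}\le1/128$.

The algorithm succeeds in the real game with probability at least $2/3$.
Hence $K2^{-(c-2)\ell}\ge2/3-1/128\ge1/2$, and \eqref{eq:params} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:jump}}
\label{app:jump}

For $p,p'\in[0,1]$, define the Hellinger distance
\[
h(p,p')=\Big((\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2\Big)^{1/2}.
\]
It is a metric whose balls are intervals.
Its square is at most $2|p-p'|$, and at most the Kullback--Leibler divergence between the two Bernoulli laws.
Let $r=\sqrt{4L/m}$.
By the Chernoff bound, the mean $\hat p$ of $m$ independent $\mathrm{Bernoulli}(p)$ variables satisfies
\begin{equation}
\label{eq:chernoff}
\Pr[h(\hat p,p)>r]\le2e^{-mr^2}\le\gamma^4 .
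\end{equation}
We also use the Burkholder--Rosenthal inequality in the following form.
For a random variable $Z$, write $\|Z\|_s=(\E|Z|^s)^{1/s}$.

\begin{lem}[{\citealp[Theorem~4.1]{pinelis1994}}]
\label{lem:rosenthal}
There is an absolute constant $C_0$ such that, for every $s\ge2$ and every real martingale $(Z_j,\mathcal F_j)$ with $Z_0=0$ and increments $d_j$,
\[
\Big\|\max_j|Z_j|\Big\|_s\le C_0s\bigg(\Big\|\Big(\sum_j\E[d_j^2\mid\mathcal F_{j-1}]\Big)^{1/2}\Big\|_s+\Big\|\max_j|d_j|\Big\|_s\bigg).
\]
\end{lem}

Since $L\ge24\log_2Q$, we can choose $Q_0$ so that $L\ge\max\{400,4C_0\}$.
Note also that $LQ\le\gamma^{-2}$.
Throughout this appendix, $\cV$ is a space that witnesses the $(M,\gamma^2)$-flatness of $\cT^m_L$ on $X$.
For $v\in X$, let
\[
X_v=\{\mu\in X:h(\mu_a,v_a)\le4Lr\text{ for all }a\in[A]\}.
\]

\begin{lem}
\label{lem:boxes}
The set $X$ is covered by fewer than $Q^2$ of the sets $X_v$.
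\end{lem}

\begin{proof}
Suppose not.
Greedy selection then gives $Y\subseteq X$ with $|Y|=Q^2$ such that any distinct $u,v\in Y$ have $h(u_a,v_a)>4Lr$ for some arm $a$.
Let $J=\lfloor\log_2|Y|\rfloor\le L$ and $r_j=2r(J+1-j)$.
For $v\in Y$, $S\subseteq[A]$ and $0\le j\le J+1$, put
\[
Y_j(v,S)=\{w\in Y:h(w_a,v_a)\le r_j\text{ for all }a\in S\}.
\]
Define the \emph{level} of $v$ as the largest $j$ for which some set $S_v$ of at most $j$ arms satisfies $|Y_j(v,S_v)|\le2^{-j}|Y|$.
The value $j=0$ qualifies.
The value $j=J+1$ does not, because $v\in Y_j(v,S)$.
So levels lie in $\{0,\dots,J\}$.

We claim that if $u\ne v$ have the same level $j$, then $h(u_a,v_a)>2r$ for some $a\in S_v$.
Otherwise, choose an arm $a'$ with $h(u_{a'},v_{a'})>4Lr\ge2r_{j+1}$, and let $S'=S_v\cup\{a'\}$.
The sets $Y_{j+1}(u,S')$ and $Y_{j+1}(v,S')$ are disjoint, by the choice of $a'$.
Both lie in $Y_j(v,S_v)$, because $r_{j+1}+2r=r_j$.
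One of them therefore has size at most $2^{-j-1}|Y|$.
Then $u$ or $v$ has level above $j$, which is a contradiction.

Since $J+1\le2\log_2Q+1<Q$, some level contains more than $Q\ge M$ points.
Take $M+1$ of them.
For each such $v$, let $f_v\in\cT^m_L$ spend one step on each $a\in S_v$.
It outputs one if every empirical mean is within Hellinger distance $r$ of the corresponding $v_a$, and zero otherwise.
By \eqref{eq:chernoff} and the claim, $f_v(v)\ge1-L\gamma^4$, and $f_v(u)\le\gamma^4$ for every other chosen point $u$.

The matrix $(f_v(u))$ of order $M+1$ is thus entrywise within $\gamma^2$ of the identity.
By flatness, it is also entrywise within $\gamma^2$ of a matrix of rank at most $M$.
This puts a singular matrix within spectral distance $2(M+1)\gamma^2<1$ of the identity, which is impossible.
\end{proof}

\begin{lem}
\label{lem:local}
Let $v\in X$ and $1\le t\le m/L^{12}$.
Every $f\in\cT_t$ is within $\gamma$ of a member of $\cV$ on $X_v$.
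\end{lem}

\begin{proof}
Write the interval $I_a=\{p\in[0,1]:h(p,v_a)\le5Lr\}$ as $[\nu_a-\omega_a,\nu_a+\omega_a]$.
Every $p\in[0,1]$ with $|p-v_a|\le2/Q$ has $h(p,v_a)^2\le4/Q\le r^2$, so $\omega_a\ge1/Q$.
We describe $\mu\in X_v$ by the coordinates
\[
x_a=(\mu_a-\nu_a)/\omega_a\in[-1,1].
\]

\emph{Step 1: monomials are close to $\cV$.}
Fix $\mu\in X_v$ and spend one step on arm $a$.
The statistic $(\hat p-\nu_a)/\omega_a$ has mean $x_a$ and absolute value at most $Q$.
By \eqref{eq:chernoff}, $\hat p\in I_a$ except with probability $\gamma^4$.
Clipping the statistic to $[-1,1]$ therefore changes its mean by at most $Q\gamma^4$.
Multiplying clipped statistics from separate steps shows that every monomial in $x$ of degree at most $L$ is within $LQ\gamma^4\le\gamma^2$ of a test in $\cT^m_L$.
Each such monomial is thus within $2\gamma^2$ of $\cV$ on $X_v$.

\emph{Step 2: expansion around $\nu$.}
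By convexity, assume that $f$ comes from a deterministic procedure with output $g$.
Run it in the context $\nu$.
Let $a_j$ and $y_j$ be its $j$-th arm and reward, and let $\mathcal F_j$ be generated by $y_1,\dots,y_j$.
The arm $a_j$ is $\mathcal F_{j-1}$-measurable. Define
\[
\xi_j=\frac{\omega_{a_j}(y_j-\nu_{a_j})}{\nu_{a_j}(1-\nu_{a_j})}.
\]
Then $\E_\nu[\xi_j\mid\mathcal F_{j-1}]=0$, and $|\xi_j|\le1$ because $I_a\subseteq[0,1]$.
The endpoints $p_\pm$ of $I_a$ satisfy
\[
(\sqrt{p_+}-\sqrt{p_-})^2=\frac{4\omega_a^2}{(\sqrt{p_+}+\sqrt{p_-})^2}\ge\frac{\omega_a^2}{\nu_a},
\]
and the same argument applies to $1-p_\pm$. With $a=a_j$, we obtain
\begin{equation}
\label{eq:var}
\E_\nu[\xi_j^2\mid\mathcal F_{j-1}]=\frac{\omega_a^2}{\nu_a}+\frac{\omega_a^2}{1-\nu_a}\le h(p_+,p_-)^2\le100L^2r^2=\frac{400L^3}m\le\frac1{L^8t}.
\end{equation}
The likelihood ratio of the $j$-th reward under $\mu$ against $\nu$ is $1+x_{a_j}\xi_j$. Hence
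\[
f(\mu)=\E_\nu\Big[g\prod_{j=1}^t(1+x_{a_j}\xi_j)\Big]=\sum_{k\ge0}f_k(x),
\qquad
f_k(x)=\E_\nu\Big[g\sum_{j_1<\dots<j_k\le t}\ \prod_{i=1}^kx_{a_{j_i}}\xi_{j_i}\Big].
\]

\emph{Step 3: high degrees are negligible.}
Let $z$ be a complex number with $|z|=L^4$.
By \eqref{eq:var}, $\E_\nu[|1+zx_{a_j}\xi_j|^2\mid\mathcal F_{j-1}]\le1+1/t$.
Successive conditioning and the Cauchy--Schwarz inequality give $|\sum_kz^kf_k(x)|\le\sqrt e$.
Cauchy's coefficient estimate then yields
\begin{equation}
\label{eq:tail}
|f_k(x)|\le2L^{-4k}\qquad\text{for }x\in[-1,1]^A .
\end{equation}

\emph{Step 4: low degrees have small mass.}
Grouping the terms of $f_k$ by the tuple of arms gives $f_k(x)=\sum_{b\in[A]^k}\kappa_b\,x_{b_1}\cdots x_{b_k}$, where
\[
\kappa_b=\E_\nu\Big[g\sum_{j_1<\dots<j_k\le t}\ \prod_{i=1}^k\mathbf 1\{a_{j_i}=b_i\}\,\xi_{j_i}\Big].
\]
We show that
\begin{equation}
\label{eq:mass}
\sum_{b\in[A]^k}|\kappa_b|\le L^{2k}.
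\end{equation}
For $\sigma:[A]^k\to\{-1,1\}$ and $0\le j\le t$, let
\[
Z^\sigma_j=\sum_{j_1<\dots<j_k\le j}\sigma(a_{j_1},\dots,a_{j_k})\,\xi_{j_1}\cdots\xi_{j_k},
\qquad
\beta_k=\max_\sigma\Big\|\max_{j}|Z^\sigma_j|\Big\|_L .
\]
For $k=0$ the process is a constant sign, so $\beta_0=1$.
Taking $\sigma(b)$ to be the sign of $\kappa_b$ gives $\sum_b|\kappa_b|=\E_\nu[gZ^\sigma_t]\le\beta_k$.

For $k\ge1$, the process $Z^\sigma$ is a martingale that starts at zero and has increments $\xi_jZ^{\sigma(\cdot,a_j)}_{j-1}$.
Here $\sigma(\cdot,a)$ is the function of $k-1$ arms obtained by fixing the last argument.
Put $W=\max_{a,j}|Z^{\sigma(\cdot,a)}_j|$.
The increments are bounded by $W$ in absolute value, and by \eqref{eq:var} their conditional variances sum to at most $W^2$.
Moreover, $\|W\|_L\le A^{1/L}\beta_{k-1}\le2\beta_{k-1}$.
Lemma~\ref{lem:rosenthal} gives $\beta_k\le4C_0L\beta_{k-1}\le L^2\beta_{k-1}$, which proves \eqref{eq:mass}.

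\emph{Step 5: truncation.}
Let $k_0$ be the largest integer with $L^{2k_0}\le1/(8\gamma)$.
Then $0\le k_0\le L$.
By Step~1 and \eqref{eq:mass}, the distance on $X_v$ from $\sum_{k\le k_0}f_k$ to $\cV$ is at most
\[
2\gamma^2\sum_{k\le k_0}L^{2k}\le4\gamma^2L^{2k_0}\le\gamma/2 .
\]
By \eqref{eq:tail}, the remaining terms contribute at most $4L^{-4(k_0+1)}\le256\gamma^2\le\gamma/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
By Lemma~\ref{lem:boxes}, we can partition $X$ into fewer than $Q^2$ cells, each contained in some $X_v$.
The functions that agree on each cell with some member of $\cV$ form a space of dimension at most $MQ^2\le Q^3$.
By Lemma~\ref{lem:local}, every $f\in\cT_t$ is within $\gamma$ of this space on $X$.
\end{proof}

\section{Proof of Theorem~\ref{thm:long}}
\label{app:long}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
If $H<L^{14}$, Lemma~\ref{lem:run} applies to the default start, as in the proof of Theorem~\ref{thm:ub}.
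It gives at most $\min\{14\log_cL+1,H/2\}$ rounds, and an $\epsilon$-optimal output when all rounds are accurate.

Now let $H\ge L^{14}$.
Then $m\ge H/(4L)\ge L^{12}$, so
\[
t=\lfloor m/L^{12}\rfloor\ge\frac{H}{8L^{13}}\ge\frac H{L^{14}} .
\]
The family $\cT^m_1$ is $(Q^3,0)$-flat on $[0,1]^A$, and $2Lm\le H$.
We can therefore apply Lemma~\ref{lem:refine}, with $\gamma^2$ in place of $\gamma$, to each of the $\lceil\log_cL\rceil$ rounds of Stage~1.
Afterwards $\cT^m_L$ is $(M,\gamma^2)$-flat on $X$.
If these rounds are accurate, $X$ contains all atoms of weight at least $\gamma^4$, and hence all atoms of weight at least $\gamma^2$.

By Theorem~\ref{thm:jump}, $\cT_t$ is $(Q^3,\gamma)$-flat on $X$.
By Lemma~\ref{lem:run}, Stage~3 takes at most $\min\{14\log_cL+1,H/2\}$ rounds, and it returns an $\epsilon$-optimal policy if all rounds are accurate.
Stage~1 takes at most $L\le H/2$ rounds.

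In both cases there are at most $H\le Q$ rounds.
By \eqref{eq:accurate}, all of them are accurate with probability at least $1-\delta$.
The number of episodes is at most $Q\gamma^{-4}N_{\gamma^2}=Q^{O(c)}\log(1/\delta)$.
Finally, $L\le25c\log_2Q$, so the number of rounds is at most
\[
15\log_cL+2\le17+15\log_c(25\log_2Q).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:rounds}}
\label{app:rounds}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
We may assume $R\le\log_2\log_2Q$, since otherwise the claim is immediate.
Let $c'=(2R+2)(c+1)+2\le6Rc$ and $H=(c')^R+1$.
If $\log_2Q\ge(R+1)H(\log_2H+3)$, then $H\le Q$, and Theorem~\ref{thm:lb} requires at least $\frac12Q^{c+1}>Q^c$ episodes.
This contradicts the hypothesis.
Since $R+1\le H$ and $\log_2H+3\le H$, we conclude that
\[
\log_2Q<(R+1)H(\log_2H+3)\le H^3\le(c')^{6R}.
\]
Taking logarithms gives $\log_2\log_2Q\le6R\log_2(6c\log_2\log_2Q)$.
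\end{proof}

\end{document}
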